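# Limits of Bipartite Graph Learning via Adjacency Spectral Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A weighted graph is bipartite exactly when its adjacency spectrum is symmetric about zero. The SGA method of Kumar, Ying, Cardoso and Palomar learns bipartite graphs by penalizing the distance of the spectrum from symmetry. We determine how much this distance can certify. Call a graph $\varepsilon$-far from bipartite if every bipartition leaves at least an $\varepsilon$ fraction of its squared edge weight uncut. For large $p$ and $0<\varepsilon\le \frac12-p^{-c_0}$, with $c_0>0$ an absolute constant, the least relative asymmetry of such a graph on at most $p$ vertices is $e^{-\Theta(\Phi)}$, where

$$\Phi=\min\Big\{p,\ \frac{\log(2+p\varepsilon)}{\log(1/(1-2\varepsilon))}\Big\}\,\log\frac p\varepsilon .$$

In particular, there are unweighted graphs in which no cut contains more than 51% of the edges and whose whole spectrum is symmetric to within $p^{-\Omega(\log p)}$. This order is optimal. We also show that the best Hölder exponent in dimension $p\ge3$ is exactly $1/(p-1)$.

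For inputs whose scales are polynomial in $p/\varepsilon$, a penalty parameter $e^{\Theta(\Phi)}$ is necessary and sufficient, in the worst case, to bring the global minimizers of the relaxation within $\varepsilon$ of bipartite. On a worst-case population covariance, SGA started at the unconstrained estimate needs $e^{\Omega(\Phi)}$ iterations under every nondecreasing penalty schedule.

## 1. Introduction

Many combinatorial properties of a graph can be read from its eigenvalues. Kumar et al. (2019) use this to impose structure on Laplacian Gaussian graphical models. They replace a combinatorial constraint by an equivalent spectral one and move it into the objective as a quadratic penalty. The resulting problem is solved by block majorization-minimization, at cost $O(p^3)$ per iteration. The gap to the original problem is meant to be closed by a large or growing penalty parameter.

For bipartite graphs, the spectral constraint is that the adjacency eigenvalues satisfy $\lambda_i=-\lambda_{p+1-i}$ for all $i$. The corresponding algorithm is called SGA. A penalty enforces this symmetry only approximately, so the method depends on a stability question: *how close to symmetric must the spectrum be before the graph is close to bipartite?*

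We answer this question up to a constant factor in the exponent. Even for a fixed distance from bipartiteness, polynomial precision is not enough.

### 1.1 Related work

Pavez et al. (2018) learn a bipartite Laplacian in two stages, first choosing a cut and then fitting the weights. Kumar et al. (2019) merge the stages through the spectral penalty. Their convergence theorem concerns KKT points of the relaxed problem and does not bound the distance of these points from bipartite graphs. Ying et al. (2020) showed that another ingredient of the framework, the $\ell_1$ term, does not promote sparsity.

Quantitative work on spectral bipartiteness has mostly concerned the extreme eigenvalues. Trevisan (2012) relates the least normalized adjacency eigenvalue to nearly bipartite subgraphs. Abiad et al. (2026), Yip (2026) and Wang (2026) bound $(\lambda_1+\lambda_p)/p$ from above for graphs of large odd girth.

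Two works on the full spectrum are closer to ours. Braga et al. (2026) prove $\sum_i|\lambda_i+\lambda_{p+1-i}|\le4$ when deleting one edge makes a connected graph bipartite. DeVos et al. (2009) use Cayley sum graphs to obtain spectra that are exactly symmetric apart from a few unmatched eigenvalues. We take this property of sum graphs from them, and our task is to hide the unmatched eigenvalues. We know of no earlier example that combines constant distance from bipartiteness with superpolynomially small asymmetry.

Our lower bound on the asymmetry uses the known principle that graphs without short odd cycles are nearly bipartite (Győri et al., 1997). Har-Peled and Rahul (2018) prove a vertex-deletion form of it by random partitions. We derive a weighted form using the exponential shifts of Miller et al. (2013). Our examples use the random graphs of Erdős (1959) and random generating sets as in Alon and Roichman (1994). They also use the idea, familiar from localization theory (Anderson, 1958), that separated local spectra suppress the contribution of long walks.

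### 1.2 Summary of contributions

First, we determine the stability of the symmetric-spectrum criterion for large $p$ and $0<\varepsilon\le\frac12-p^{-c_0}$ (Theorem 1). Three representative cases are:

| Distance $\varepsilon$ from bipartite | Least relative asymmetry |
|---|---|
| fixed, in $(0,\frac12)$ | $p^{-\Theta(\log p)}$ |
| $p^{-a}$, with $0<a<1$ fixed | $\exp(-\Theta(p^a\log^2p))$ |
| at most $1/p$ | $\varepsilon^{\Theta(p)}$ |

Second, we find the exact Hölder exponent in every dimension $p\ge3$ (Theorem 2).

Third, we apply these results to graph learning.

- **Penalty parameter.** We give matching worst-case bounds on its logarithm (Theorem 3). The lower bound also holds for sample covariances from polynomially many observations, and for every nonnegative 1-Lipschitz penalty on the adjacency spectrum that vanishes on bipartite graphs.
- **Iterations.** We give a lower bound for SGA, started at the unconstrained estimate from a population covariance, that no nondecreasing penalty schedule avoids (Theorem 4).

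### 1.3 Outline and Notation

Section 2 formulates the problem and states the results. Section 3 proves the stability bounds, and Sections 4 and 5 construct the matching examples. Section 6 treats the estimator and the algorithm, and Section 7 concludes. Two probabilistic lemmas are proved in the Appendix.

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Eigenvalues are listed in nonincreasing order. An *involution* is a symmetric orthogonal matrix. The *odd girth* of a graph is the length of its shortest odd cycle. The letters $c,C$ denote positive absolute constants that may change between occurrences. Standard matrix facts can be found in Horn and Johnson (2013).

## 2. Problem Formulation

### 2.1 Two distances

A *graph* is a symmetric nonnegative matrix $A$ with zero diagonal. Let $\delta(A)$ be its Frobenius distance to the set of bipartite graphs. For $A\ne0$, its *defect* is

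$$\operatorname{def}(A)=\frac{\delta(A)^2}{\|A\|_F^2}=\min_{s\in\{\pm1\}^p}\frac{\sum_{i,j:\,s_i=s_j}A_{ij}^2}{\sum_{i,j}A_{ij}^2}.$$

For an unweighted graph, this is the fraction of edges outside a maximum cut. It never exceeds $1/2$.

Let $\mathcal M$ be the set of real symmetric matrices whose spectrum is symmetric about zero. The *asymmetry* $\sigma(A)$ of a symmetric matrix is its Frobenius distance to $\mathcal M$. By the Hoffman–Wielandt inequality, a nearest point is obtained by keeping the eigenvectors and replacing $\lambda_i$ with $\psi_i=(\lambda_i-\lambda_{p+1-i})/2$. Thus

$$\sigma(A)=\frac12\Big(\sum_{i=1}^p(\lambda_i+\lambda_{p+1-i})^2\Big)^{1/2}.\tag{1}$$

The function $\sigma$ is invariant under orthogonal conjugation, and $\sigma(A\oplus A')\le\sigma(A)$ whenever $A'\in\mathcal M$.

### 2.2 Stability of the spectral constraint

Put

$$L=\log\frac1{1-2\varepsilon},\qquad \bar g=\min\Big\{p,\frac{\log(2+p\varepsilon)}{L}\Big\},\qquad \Phi=\bar g\,\log\frac p\varepsilon .$$

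We call $(p,\varepsilon)$ *admissible* if $p\ge p_0$ and $0<\varepsilon\le\frac12-p^{-c_0}$. Here $c_0\le1/480$ is a sufficiently small positive absolute constant, and $p_0$ is sufficiently large in terms of $c_0$.

For admissible pairs,

$$\bar g\ge 1/(2c_0).\tag{2}$$

Indeed, if $\varepsilon\ge p^{-1/2}$, then $\log(2+p\varepsilon)\ge\frac12\log p$ and $L\le c_0\log p$. Otherwise $L\le4\varepsilon\le4p^{-1/2}$.

**Theorem 1.** *Let $(p,\varepsilon)$ be admissible.*

*(a) Every graph $A$ on at most $p$ vertices with $\operatorname{def}(A)\ge\varepsilon$ satisfies $\sigma(A)\ge e^{-C\Phi}\|A\|_F$.*

*(b) There is a graph $A_*$ on at most $p$ vertices with*

$$\|A_*\|_F=1,\qquad \operatorname{def}(A_*)\ge(1+1/p)\,\varepsilon,\qquad \sigma(A_*)\le e^{-c\Phi},$$

*whose edges of weight at least $\varepsilon/p$ form a connected spanning subgraph. If $\varepsilon\ge p^{-1/100}$, then $A_*$ can be taken to be a scalar multiple of an unweighted graph on exactly $p$ vertices.*

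**Theorem 2.** *Let $p\ge3$.*

*(a) Every graph $A$ on $p$ vertices with $\|A\|_F=1$ satisfies $\sigma(A)\ge p^{-p}\,\delta(A)^{p-1}$.*

*(b) For each $0<\varepsilon\le1/(64p)$, some such graph has $\delta(A)\ge\sqrt\varepsilon$ and $\sigma(A)\le(6\sqrt\varepsilon)^{p-1}$.*

*Hence the largest exponent $\theta$ for which a bound $\delta\le C_p\,\sigma^\theta$ holds on all graphs of unit norm is $1/(p-1)$.*

### 2.3 The relaxed learning problem

For a vector $\mathbf w\ge0$ of edge weights on $q$ vertices, let $\mathcal A\mathbf w$ and $\mathcal L\mathbf w$ be the adjacency and Laplacian matrices, and let $J=\mathbf 1\mathbf 1^T/q$. The input is a symmetric matrix $K$. Without sparsity regularization it is the covariance matrix. Set

$$f(\mathbf w)=-\log\det(\mathcal L\mathbf w+J)+\operatorname{tr}(K\mathcal L\mathbf w),$$

with value $+\infty$ on disconnected graphs. The relaxation of Kumar et al. (2019, Section 4), with the symmetry constraint of their Theorem 2, is

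$$\underset{\mathbf w\ge0,\ M\in\mathcal M}{\text{minimize}}\quad f(\mathbf w)+\frac\gamma2\|\mathcal A\mathbf w-M\|_F^2 .\tag{3}$$

They parametrize $M$ as $V\operatorname{Diag}(\boldsymbol\psi)V^T$. Minimizing over $M$ leaves

$$F_\gamma(\mathbf w)=f(\mathbf w)+\frac\gamma2\,\sigma(\mathcal A\mathbf w)^2 .$$

The size of $\gamma$ is meaningful only once the scale of $K$ is fixed. We call $K$ *$R$-bounded* if $1/R\le K_{ii}+K_{jj}-2K_{ij}\le R$ for all $i\ne j$.

Write $A_*=\mathcal A\mathbf w_*$ for the graph of Theorem 1(b). Let $\Theta_*=\mathcal L\mathbf w_*$ be its Laplacian and $K_*=\Theta_*^\dagger$ its population covariance.

**Theorem 3.** *Let $(p,\varepsilon)$ be admissible and $R=p^2/\varepsilon$.*

*(a) Let $\gamma\ge e^{C\Phi}$. For every $R$-bounded input of dimension $2\le q\le p$, the function $F_\gamma$ attains its minimum, and every minimizer has defect less than $\varepsilon$.*

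*(b) The input $K_*$ is $R$-bounded. Suppose that $0\le\gamma\le e^{c\Phi}$ and*

$$\|\Theta_*^{1/2}(K-K_*)\Theta_*^{1/2}\|_F\le\sqrt\varepsilon/p^2 .\tag{4}$$

*Then every global minimizer of $F_\gamma$ has defect at least $\varepsilon$. The same holds for the objective $f(\mathbf w)+\gamma\pi(\mathcal A\mathbf w)$, where $\pi\ge0$ is any 1-Lipschitz function of the ordered eigenvalue vector that vanishes on bipartite graphs.*

### 2.4 The SGA algorithm

We allow a penalty parameter $\gamma_t>0$ that varies with the iteration. Let

$$h_t(\mathbf w)=\frac{f(\mathbf w)}{\gamma_t}+\frac12\|\mathcal A\mathbf w-M^t\|_F^2 .$$

SGA takes $\mathbf w^{t+1}$ to be the minimizer over $\mathbf w\ge0$ of

$$h_t(\mathbf w^t)+\langle\nabla h_t(\mathbf w^t),\mathbf w-\mathbf w^t\rangle+\frac{\nu_t}2\|\mathbf w-\mathbf w^t\|^2,\tag{5}$$

where $\nu_t\ge2$ is a majorization constant. We need only that (5) is at least $h_t$ at $\mathbf w^{t+1}$. The updates of $V$ and $\boldsymbol\psi$ then produce a matrix $M^{t+1}\in\mathcal M$ that is no farther from $\mathcal A\mathbf w^{t+1}$ than $M^t$ is.

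**Theorem 4.** *Let $(p,\varepsilon)$ be admissible and $K=K_*$. Start SGA at the minimizer $\mathbf w^0=\mathbf w_*$ of $f$, with $M^0$ a nearest point of $\mathcal M$ to $A_*$. For every nondecreasing sequence $(\gamma_t)$, all iterates $\mathbf w^t$ with $t\le e^{c\Phi}$ have defect at least $\varepsilon$.*

## 3. Stability Via Short Odd Cycles

**Lemma 1.** *If $A$ is a graph with $\|A\|_F=1$, then $\sigma(A)$ is at least the product of the edge weights on any odd cycle.*

*Proof.* Let the cycle have length $k$ and weight product $\omega$. Since $A$ is nonnegative, $\operatorname{tr}A^k\ge2k\omega$. We have $\sum_i\psi_i^k=0$, $\|\boldsymbol\psi\|\le\|\boldsymbol\lambda\|=1$ and $\|\boldsymbol\lambda-\boldsymbol\psi\|=\sigma(A)$. Therefore

$$\operatorname{tr}A^k=\sum_i(\lambda_i^k-\psi_i^k)\le k\sum_i|\lambda_i-\psi_i|\,(|\lambda_i|+|\psi_i|)\le2k\,\sigma(A).\qquad\blacksquare$$

**Lemma 2.** *Let $(p,\varepsilon)$ be admissible. A graph on at most $p$ vertices with unit Frobenius norm and defect at least $\varepsilon$ contains an odd cycle of length at most $C\bar g$ whose weights are all at least $\sqrt\varepsilon/p^2$.*

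*Proof.* See Appendix 8.1. $\blacksquare$

*Proof of Theorem 1(a).* Normalize $A$. Lemmas 1 and 2 give $\sigma(A)\ge(\sqrt\varepsilon/p^2)^{C\bar g}\ge e^{-2C\Phi}$. $\blacksquare$

*Proof of Theorem 2(a).* Assume $\delta=\delta(A)>0$. The entries smaller than $\delta/p$ have total Frobenius norm less than $\delta$. So the remaining edges form a non-bipartite graph. Take a shortest odd cycle in it.

If its length is at most $p-1$, its weight product is at least $(\delta/p)^{p-1}$. Otherwise it passes through every vertex and has no chord in this graph. It then contains the heaviest edge of $A$, whose weight is at least $1/p\ge\delta/p$. Its weight product is therefore at least $(\delta/p)^{p-1}/p$. Apply Lemma 1. $\blacksquare$

## 4. Nearly Symmetric Spectra Via Cayley Sum Graphs

We start from a small graph $H$ with large defect and large odd girth. Taking a product with a sum graph confines all the asymmetry to a subspace of small dimension. A few added vertices then act strongly on that subspace, while contributing a negligible fraction of the edges.

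### 4.1 Separated blocks

The following estimate is used both here and in Section 5.

**Lemma 3.** *Let $H$ be a simple graph of finite odd girth $g$, and let $\mathbb R^d=\bigoplus_{v\in V(H)}U_v$ be an orthogonal decomposition. Let $M,B$ be symmetric matrices such that:*

1. *$M$ preserves each $U_v$, and its eigenvalues on different subspaces are at distance at least $\Delta>0$;*
2. *the block of $B$ between $U_u$ and $U_v$ vanishes unless $uv$ is an edge of $H$;*
3. *some involution $\Sigma$ satisfies $\Sigma M\Sigma=-M$ and $\Sigma B\Sigma=B$.*

*If $\kappa=2\|B\|/\Delta\le1/2$, then $\sigma(M+B)\le\sqrt d\,\Delta\,\kappa^g$.*

*Proof.* Fix $\xi\in\mathbb R$. At most one $U_v$ carries an eigenvalue of $M$ at distance less than $\Delta/2$ from $\xi$. Give this subspace the index $0$, choosing any $U_v$ if there is none. Give its orthogonal complement the index $1$.

Then $B_{00}=0$, and $D=M_{11}-\xi I$ satisfies $\|D^{-1}\|\le2/\Delta$. In particular, $D\pm B_{11}$ are invertible and have the same inertia as $D$. The Schur complements of these blocks in $M\pm B-\xi I$ are

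$$Z_\pm=M_{00}-\xi I-\sum_{j\ge0}(\mp1)^jB_{01}(D^{-1}B_{11})^jD^{-1}B_{10}.$$

The $j$th term has norm at most $(\Delta/2)\kappa^{j+2}$. It expands into a sum over closed walks of length $j+2$ in $H$, so it vanishes when $j$ is odd and $j+2<g$. Hence

$$\|Z_+-Z_-\|\le\frac{\Delta\kappa^g}{1-\kappa^2}\le\eta:=2\Delta\kappa^g .$$

Let $n_+$ count positive eigenvalues, and let $\Pi_0$ project onto the subspace with index $0$. Inertia is additive under Schur complements, so

$$\begin{aligned}n_+(M+B-\xi I)&=n_+(D)+n_+(Z_+)\le n_+(D)+n_+(Z_-+\eta I)\\&=n_+(M-B-\xi I+\eta\Pi_0)\le n_+(M-B-(\xi-\eta)I).\end{aligned}$$

This holds for all $\xi$, and also with $B$ replaced by $-B$. Thus $|\lambda_i(M+B)-\lambda_i(M-B)|\le\eta$ for all $i$. By condition 3, $\lambda_i(M-B)=-\lambda_{d+1-i}(M+B)$. Now use (1). $\blacksquare$

### 4.2 The unweighted construction

The base graphs come from the deletion argument of Erdős (1959).

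**Lemma 4.** *For $0<b\le1/2$ and each integer $k\ge2$, there is a connected simple graph with at most $b^{-12k}$ vertices, girth greater than $k$, and defect at least $(1-b)/2$.*

*Proof.* See Appendix 8.2. $\blacksquare$

**Lemma 5.** *Let $p$ be sufficiently large. Let $H$ be a connected simple graph on $n\le p^{1/20}$ vertices with finite odd girth $g$. There is a connected simple graph $G$ on exactly $p$ vertices with*

$$\operatorname{def}(G)\ge(1-2p^{-1/10})\operatorname{def}(H),\qquad \sigma(A_G)\le p^{-g/10}\|A_G\|_F .$$

*Proof.* **Parameters.** Label the vertices of $H$ by $1,\dots,n$, and let $m\ge3$ be its number of edges. Let $N$ be the largest odd integer with $nN+n(n+1)/2\le p$. Set $h_v=v$ for $v<n$, and choose $h_n\in[n,3n)$ so that $nN+\sum_vh_v=p$. Put $D=\lfloor N^{1/4}\rfloor$. For large $p$,

$$N\ge p^{0.9},\qquad D\ge p^{0.22},\qquad \sum_vh_v\le3n^2 .$$

There is a set $T\subset\mathbb Z_N$ of size $D$ such that every nontrivial character $\chi$ satisfies

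$$|\chi(T)|\le3\sqrt{D\log N}\le\theta D,\qquad\text{where }\chi(T)=\sum_{s\in T}\chi(s),\quad\theta=p^{-1/10}.$$

To see this, draw $D$ independent uniform elements. They are distinct with probability $1-o(1)$. By Hoeffding's inequality, the real or imaginary part of a given character sum exceeds $2\sqrt{D\log N}$ in absolute value with probability at most $2N^{-2}$ each. A union bound gives $T$.

Let $X$ be the $N\times N$ matrix with $X_{ab}=1$ if $a+b\in T$ and $X_{ab}=0$ otherwise. Then $X\chi=\chi(T)\bar\chi$. Since $N$ is odd, the nontrivial characters split into pairs $\chi\ne\bar\chi$, and each pair contributes the eigenvalues $\pm|\chi(T)|$. So the restriction $X'$ of $X$ to $\mathbf 1^\perp$ has symmetric spectrum and norm at most $\theta D$.

**The graph.** Replace each vertex $v$ by the *fibre* $\{v\}\times\mathbb Z_N$. Join $(u,a)$ to $(v,b)$ when $uv$ is an edge of $H$ and $a+b\in T$. For each $v$, add $h_v$ *hubs*, each adjacent to the whole fibre of $v$ and to nothing else. The resulting graph $G$ is simple and connected, and it has $p$ vertices.

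**Defect.** Fix a $\pm1$ colouring of $G$. Let $s_v$ be its restriction to the fibre of $v$, with mean $\mu_v$. An edge $uv$ of $H$ gives $ND$ edges of $G$. The number of these that are monochromatic is

$$\frac{ND+s_u^TXs_v}2\ge\frac{ND}2\Big(1+\mu_u\mu_v-\theta\sqrt{(1-\mu_u^2)(1-\mu_v^2)}\Big)\ge(1-\theta)ND\,\frac{1+\mu_u\mu_v}2 .$$

The last step uses $(1-\mu_u^2)(1-\mu_v^2)=(1+\mu_u\mu_v)^2-(\mu_u+\mu_v)^2$.

The sum of $(1+\mu_u\mu_v)/2$ over the edges of $H$ is the expected number of monochromatic edges when the vertices receive independent signs with means $\mu_v$. It is therefore at least $m\operatorname{def}(H)$. The total number of edges of $G$ is at most $NDm+3n^2N\le(1+\theta)NDm$. Hence $\operatorname{def}(G)\ge(1-2\theta)\operatorname{def}(H)$.

**Spectrum.** The space splits into three orthogonal invariant subspaces of $A_G$.

- On vectors that vanish on the hubs and sum to zero on each fibre, $A_G$ acts as $A_H\otimes X'$, which has symmetric spectrum.
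- On vectors that vanish on the fibres and sum to zero on each hub set, it acts as zero.
- The remaining subspace has dimension $2n$ and consists of the vectors that are constant on each fibre and on each hub set.

In the basis of normalized indicator vectors, the action on the third subspace is $M+B$. Here

$$M=\bigoplus_{v=1}^n\sqrt{Nh_v}\begin{pmatrix}0&1\\1&0\end{pmatrix},$$

and $B$ equals $DA_H$ on the fibre coordinates and zero elsewhere.

Apply Lemma 3 with $\Delta=\sqrt N/(2\sqrt n)$ and with $\Sigma$ equal to $+1$ on fibres and $-1$ on hubs. Since $\|B\|\le Dn$,

$$\kappa\le4n^{3/2}N^{-1/4}\le4p^{-0.15}\le p^{-1/10}.$$

It follows that $\sigma(A_G)\le\sigma(M+B)\le\sqrt N\,p^{-g/10}\le p^{-g/10}\|A_G\|_F$. $\blacksquare$

*Proof of Theorem 1(b) for $\varepsilon\ge p^{-1/100}$.* In this range $\Phi\le C(\log p)^2/L$. By Lemma 5, it suffices to find a connected graph $H$ on at most $p^{1/20}$ vertices with girth at least $c(\log p)/L$ and

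$$(1-2p^{-1/10})\operatorname{def}(H)\ge(1+1/p)\,\varepsilon .$$

We then take $A_*=A_G/\|A_G\|_F$, whose edge weights are at least $1/p$.

Suppose first that $\varepsilon\ge1/8$. Apply Lemma 4 with

$$b=\tfrac12-\varepsilon\in[p^{-c_0},3/8],\qquad k=\Big\lfloor\frac{\log p}{240\log(1/b)}\Big\rfloor\ge2 .$$

The resulting graph has at most $p^{1/20}$ vertices and defect at least $\varepsilon+b/2$. Since $\log(1/b)=L+\log2\le4L$, its girth is as required.

Now suppose that $\varepsilon<1/8$. Apply Lemma 4 with $b=1/2$ and $k=\lfloor(\log_2p)/600\rfloor$. This gives a graph on at most $p^{1/50}$ vertices with defect at least $1/4$. Let $j$ be the largest odd integer at most $1/(8\varepsilon)$, and replace each edge by a path of length $j$.

An odd path whose ends have the same colour contains a monochromatic edge. So the new graph has defect at least $1/(4j)\ge2\varepsilon$. It has at most $jp^{1/25}\le p^{1/20}$ vertices. Its girth exceeds $jk\ge c(\log p)/\varepsilon$, which suffices because $L\ge2\varepsilon$. $\blacksquare$

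## 5. Nearly Symmetric Spectra Via Perron Vectors

For smaller $\varepsilon$ we use a path with one heavy edge. One outside vertex is attached to its far end, and another is attached along its Perron vector. The two attachments lie in almost orthogonal invariant subspaces, although an odd path of substantial weights joins them.

### 5.1 A path with one heavy edge

**Lemma 6.** *Let $\ell\ge2$ and $\Lambda\ge4$. Let $P$ be the path on $1,\dots,\ell$ with weight $\Lambda$ on $\{1,2\}$ and weight $1$ on its other edges, and let $\rho\ge\Lambda$ be its largest eigenvalue. There are nonnegative unit vectors $x,y$, with $y$ supported on the colour class of $\ell$ and $x$ on the other class, such that:*

1. *$Px=\rho y$ and $Py=\rho x$;*
2. *$\tau:=y_\ell\le(\Lambda-1)^{-(\ell-2)}$, and the entries of $x+y$ at vertices $1$ and $2$ are at least $\sqrt{7/8}$;*
3. *the vector $t=e_\ell-\tau y$ is orthogonal to $W=\operatorname{span}(x,y)$;*
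4. *some involution $\Sigma$ satisfies $\Sigma P\Sigma=-P$, $\Sigma x=x$, $\Sigma t=t$ and $\Sigma y=-y$.*

*Proof.* Let $\varphi$ be the positive Perron vector with $\|\varphi\|^2=2$, and let $x,y$ be its restrictions to the two classes. Statement 1 follows. Both vectors have unit norm because $\rho\|x\|^2=x^TPy=\rho\|y\|^2$.

For $3\le j\le\ell$ we have $\varphi_{j-1}=\rho\varphi_j-\varphi_{j+1}$, where $\varphi_{\ell+1}=0$. Downward induction gives $\varphi_{j-1}\ge(\Lambda-1)\varphi_j$. Since $\varphi_2\le1$, this bounds $\tau$ and gives $\sum_{j\ge3}\varphi_j^2\le1/8$. This proves statement 2, and statement 3 is immediate.

Let $\Sigma_0$ be diagonal, with $+1$ on the class of $\ell$ and $-1$ on the other class. It anticommutes with $P$, and both matrices preserve $W$. Take $\Sigma=-\Sigma_0$ on $W$ and $\Sigma=\Sigma_0$ on $W^\perp$. $\blacksquare$

### 5.2 The exact Hölder exponent

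From now on we identify a vertex with its coordinate vector.

*Proof of Theorem 2(b).* Take $\ell=p-1$ and $\Lambda=1/(2\sqrt\varepsilon)\ge4\sqrt p$. Add a vertex $z$ and set

$$A=P+z(x+e_\ell)^T+(x+e_\ell)z^T .$$

Then $\|A\|_F^2=2(\Lambda^2+p-1)\in[2\Lambda^2,4\Lambda^2]$. Let $j\in\{1,2\}$ belong to the support of $x$. The cycle $z,j,j+1,\dots,\ell$ is odd and has all weights at least $\sqrt{7/8}$. So $\delta(A)\ge1$ and $\operatorname{def}(A)\ge\varepsilon$.

Write

$$A=A'+\tau(zy^T+yz^T),\qquad A'=P+z(x+t)^T+(x+t)z^T .$$

Extend $\Sigma$ by $\Sigma z=-z$. It then anticommutes with $A'$, so $A'\in\mathcal M$.

A small rotation absorbs most of $A-A'$. Let $\Omega=zx^T-xz^T$, which is skew-symmetric with $\|\Omega\|=1$. From $A'x=\rho y+z$ and $A'z=x+t$, we obtain

$$\Omega A'-A'\Omega=\rho(zy^T+yz^T)+Z,\qquad Z=2zz^T-2xx^T-xt^T-tx^T,$$

with $\|Z\|_F\le\sqrt{10}$. The curve $s\mapsto e^{s\Omega}A'e^{-s\Omega}$ stays in $\mathcal M$, and its second derivative has Frobenius norm at most $2(\sqrt2\rho+\sqrt{10})$. Taylor's formula at $s=\tau/\rho\le1/4$ gives

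$$\sigma(A)\le\sqrt{10}\,s+s^2(\sqrt2\rho+\sqrt{10})\le6\tau/\Lambda .$$

Consequently

$$\frac{\sigma(A)}{\|A\|_F}\le5(\Lambda-1)^{-(p-1)}\le5\Big(\frac{8\sqrt\varepsilon}3\Big)^{p-1}\le(6\sqrt\varepsilon)^{p-1}.\qquad\blacksquare$$

*Proof of Theorem 1(b) for $\varepsilon\le2^{48}/p$.* Use this construction with $2\varepsilon$ in place of $\varepsilon$, on

$$p'=\min\{p,\lfloor1/(128\varepsilon)\rfloor\}\ge cp$$

vertices. After normalization, the spanning path $1,\dots,\ell,z$ has weights at least $\sqrt{2\varepsilon}$, and the asymmetry is at most $(72\varepsilon)^{(p'-1)/2}$. For large $p$ we have $72\varepsilon\le(\varepsilon/p)^{1/3}$. Since $\Phi\le p\log(p/\varepsilon)$, the asymmetry is at most $e^{-c\Phi}$. $\blacksquare$

### 5.3 The intermediate range

*Proof of Theorem 1(b) for $2^{48}/p<\varepsilon<p^{-1/100}$.*

**The graph.** Apply Lemma 4 with $b=1/2$ and $k=\lfloor\log_2(p\varepsilon)/24\rfloor\ge2$. This gives a connected graph $H$ with $n\le\sqrt{p\varepsilon}$ vertices, $m\ge n$ edges, girth greater than $k$, and defect at least $1/4$. Orient its edges arbitrarily.

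Let $\ell$ be the largest even integer at most $1/(600\varepsilon)$, and let $\Lambda=\sqrt\ell$, which is at least $4$ for large $p$. In the notation of Lemma 6, split

$$P=P_\perp+P_W,\qquad P_W=\rho(xy^T+yx^T).$$

We use scalars $s_v\in[1,2]$, to be chosen below. For each vertex $v$ of $H$, create vertices $z_v,z_v'$ joined with weight $s_v$. For each directed edge $e=(u,v)$, create $\ell$ vertices carrying the matrix

$$s_uP_\perp+2s_vP_W=s_uP+(2s_v-s_u)P_W .$$

This matrix has zero diagonal and is entrywise at least $P$. Write $x_e,y_e,t_e,W_e,W_e^\perp$ for the objects of Lemma 6 inside this copy of $\mathbb R^\ell$. Join $z_u$ to its vertex $\ell$ with weight $s_u$, and join $z_v$ to the copy with weight vector $s_vx_e$.

The resulting graph $A$ has $2n+\ell m\le\ell n^2\le p$ vertices.

**Defect.** Since $\|P\|_F^2\le4\ell$,

$$1\le\|A\|_F^2\le(64\ell+16)m+8n\le70\ell m\le p .$$

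As $\ell$ is even, each edge $(u,v)$ of $H$ gives an odd path $z_u,\ell,\ell-1,\dots,1,z_v$ with weights at least $\sqrt{7/8}$. These paths are edge-disjoint. Under any colouring, at least $m/4$ of them have equally coloured ends. So $\delta(A)^2\ge m/4$ and

$$\operatorname{def}(A)\ge\frac1{280\ell}\ge2\varepsilon .$$

After normalization, these paths and the edges $z_vz_v'$ form the required connected spanning subgraph.

**Block structure.** Define

$$U_v=\operatorname{span}(z_v,z_v')\oplus\bigoplus_{e\text{ out of }v}W_e^\perp\oplus\bigoplus_{e\text{ into }v}W_e,\qquad r_v=\sum_{e\text{ out of }v}t_e+\sum_{e\text{ into }v}x_e .$$

Let $D_v$ act on these summands as $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, $P_\perp$ and $2P_W$, respectively. Let $Q_v=z_vr_v^T+r_vz_v^T$. Using $e_\ell=t+\tau y$, we get $A=M+B$ with

$$M=\bigoplus_vs_v(D_v+Q_v),\qquad B=\tau\sum_{e=(u,v)}s_u\,(z_uy_e^T+y_ez_u^T).$$

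For $e=(u,v)$ we have $z_u\in U_u$ and $y_e\in U_v$. So $B$ satisfies condition 2 of Lemma 3. Also $\|B\|\le2\tau\sqrt p$.

Let $\Sigma$ act on each copy as in Lemma 6, and set $\Sigma z_v=-z_v$ and $\Sigma z_v'=z_v'$. Then $\Sigma M\Sigma=-M$ and $\Sigma B\Sigma=B$, which is condition 3.

**Separation.** Since $\ell$ is even, $P$ is invertible. Solving along the path shows that each entry of $P^{-1}$ is $0$, $\pm1$ or $\pm1/\Lambda$. Hence $\|D_v^{-1}\|\le\ell$.

The matrix $D_v^{-1}$ anticommutes with $\Sigma$, and $z_v,r_v$ are eigenvectors of $\Sigma$. So $z_v^TD_v^{-1}z_v=r_v^TD_v^{-1}r_v=0$. We also have $r_v^TD_v^{-1}z_v=r_v^Tz_v'=0$. Thus $Q_vD_v^{-1}Q_v=0$, and

$$(D_v+Q_v)^{-1}=D_v^{-1}-D_v^{-1}Q_vD_v^{-1}.$$

This inverse has norm at most $\ell+\ell^2\sqrt p\le p^3$. So every eigenvalue $\mu$ of $D_v+Q_v$ satisfies $|\mu|\ge p^{-3}$.

Choose the $s_v$ one at a time. For such a $\mu$ and an eigenvalue $\mu'$ of an already scaled block, the inequality $|s_v\mu-\mu'|<p^{-5}$ excludes an interval of length at most $2p^{-2}$. There are at most $p^2/4$ such pairs, so some $s_v\in[1,2]$ avoids all the intervals. Condition 1 therefore holds with $\Delta=p^{-5}$.

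**Conclusion.** Since $\ell\ge cp^{1/100}$,

$$\kappa\le4p^{11/2}(\sqrt\ell-1)^{-(\ell-2)}\le p^{-c\ell}.$$

Lemma 3 gives $\sigma(A)/\|A\|_F\le p^{-ck\ell}$. In the present range,

$$\Phi\le\varepsilon^{-1}\log(2+p\varepsilon)\log p\le Ck\ell\log p .$$

This completes the proof of Theorem 1. $\blacksquare$

## 6. Penalty Parameter and Iteration Count of SGA

### 6.1 A sufficient penalty

*Proof of Theorem 3(a).* Let $u$ be the total edge weight of $\mathbf w$ divided by $q-1$. The arithmetic–geometric mean inequality gives $\det(\mathcal L\mathbf w+J)\le(2u)^{q-1}$. Hence

$$f(\mathbf w)\ge(q-1)\big(u/R-\log(2u)\big)\ge(q-1)\big(1-\log(2R)\big).\tag{6}$$

So $F_\gamma$ has compact sublevel sets.

A star with weights $1/R$ has zero penalty and $f\le(q-1)(1+\log R)$. A minimizer $\hat{\mathbf w}$ therefore exists. Comparing it with the star in (6) gives

$$u\ge\frac1{2eR},\qquad \gamma\,\sigma(\mathcal A\hat{\mathbf w})^2\le2p\log(2R^2).$$

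By Cauchy–Schwarz, $\|\mathcal A\hat{\mathbf w}\|_F\ge2(q-1)u/q\ge1/(6R)$. Thus

$$\frac{\sigma(\mathcal A\hat{\mathbf w})^2}{\|\mathcal A\hat{\mathbf w}\|_F^2}\le\frac{72\,pR^2\log(2R^2)}\gamma .$$

The numerator is at most $e^{C\Phi}$, because $\Phi\ge\log(p/\varepsilon)$. If $\log\gamma$ is a sufficiently large multiple of $\Phi$, Theorem 1(a) forces the defect to be less than $\varepsilon$. $\blacksquare$

### 6.2 A necessary penalty

Write $\sigma_*=\sigma(A_*)\le e^{-c_1\Phi}$, where $c_1$ is the constant obtained in Theorem 1(b) with $c_0=1/480$. Decreasing $c_0$ and increasing $p_0$ only shrinks the admissible range. By (2), we may therefore assume $c_1\bar g\ge10$. Put $\Gamma=e^{c_1\Phi/2}$ and $\eta=\sqrt\varepsilon/p^2$. Then

$$\Gamma\sigma_*^2\le\Gamma\sigma_*\le(\varepsilon/p)^5\le\eta^2/2 .\tag{7}$$

We also use the following implication for graphs $A$:

$$\|A-A_*\|_F\le\frac{\sqrt\varepsilon}{8p}\quad\Longrightarrow\quad\operatorname{def}(A)\ge\varepsilon .\tag{8}$$

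It holds because $\delta$ is 1-Lipschitz. Indeed, $\delta(A)\ge\sqrt\varepsilon\,(1+\frac1{3p}-\frac1{8p})$, while $\|A\|_F\le1+\frac1{8p}$.

*Proof of Theorem 3(b).* Since $\|A_*\|_F=1$, every weighted degree is at most $\sqrt{p/2}$. So $\|\Theta_*\|\le\sqrt{2p}$.

The numbers $(e_i-e_j)^TK_*(e_i-e_j)$ are the effective resistances of $A_*$. They are at least $2/\|\Theta_*\|$. They are at most $p^2/\varepsilon$, by the spanning subgraph in Theorem 1(b). So $K_*$ is $R$-bounded.

For a connected graph $\mathbf w$, work on $\mathbf 1^\perp$ and put

$$Y=\Theta_*^{-1/2}(\mathcal L\mathbf w)\Theta_*^{-1/2},\qquad s=\|Y-I\|_F .$$

By (4),

$$f(\mathbf w)-f(\mathbf w_*)\ge\operatorname{tr}(Y-I)-\log\det Y-\eta s\ge\tfrac14\min\{s,s^2\}-\eta s .\tag{9}$$

For $s\le1$, the last step follows from $\mu-1-\log\mu\ge(\mu-1)^2/4$ on $(0,2]$. For $s>1$, it follows by convexity along the segment from $I$ to $Y$.

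Every symmetric spectrum is the spectrum of a weighted matching, which is bipartite. So any penalty $\pi$ as in the theorem satisfies $\pi(A_*)\le\sigma_*$. For either objective, comparing a global minimizer with $\mathbf w_*$ and using (7) gives

$$f(\mathbf w)-f(\mathbf w_*)\le\eta^2/2 .$$

By (9), this forces first $s<1$ and then $s\le5\eta$. Hence, for large $p$,

$$\|\mathcal A\mathbf w-A_*\|_F\le\|\mathcal L\mathbf w-\Theta_*\|_F\le\|\Theta_*\|\,s\le5\eta\sqrt{2p}\le\frac{\sqrt\varepsilon}{8p}.$$

Apply (8). $\blacksquare$

**Remark 1.** Let $K=\frac1n\sum_{i=1}^n\mathbf x_i\mathbf x_i^T$ for independent $\mathbf x_i\sim\mathcal N(\mathbf 0,K_*)$ in dimension $q\le p$. The square of the left side of (4) has expectation $q(q-1)/n$. So (4) holds with probability at least $1-1/p$ once $n\ge p^7/\varepsilon$. For fixed $\varepsilon$, the failure of all polynomial penalties therefore already occurs with polynomially many samples.

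### 6.3 Increasing the penalty

*Proof of Theorem 4.* For $K=K_*$, inequality (9) holds without the term $\eta s$. So $\mathbf w_*$ minimizes $f$. Define

$$\Psi_t=\frac{f(\mathbf w^t)-f(\mathbf w_*)}{\gamma_t}+\frac12\|\mathcal A\mathbf w^t-M^t\|_F^2 .$$

Then $\Psi_t\ge0$ and $\Psi_0=\sigma_*^2/2$.

The quadratic (5) is $\nu_t$-strongly convex with $\nu_t\ge2$, and $\|\mathcal A\mathbf v\|_F^2=2\|\mathbf v\|^2$ for every $\mathbf v$. Therefore

$$h_t(\mathbf w^{t+1})\le h_t(\mathbf w^t)-\tfrac12\|\mathcal A(\mathbf w^{t+1}-\mathbf w^t)\|_F^2 .$$

Neither updating $M$ nor increasing $\gamma$ can increase $\Psi$. Summing over the iterations gives

$$\sum_{t\ge0}\|\mathcal A(\mathbf w^{t+1}-\mathbf w^t)\|_F^2\le2\Psi_0=\sigma_*^2 .$$

For $t\le\Gamma$, Cauchy–Schwarz and (7) now give $\|\mathcal A\mathbf w^t-A_*\|_F\le\sigma_*\sqrt t\le\eta$. Apply (8). $\blacksquare$

**Remark 2.** When implementing (3), Kumar et al. also prescribe the number of zero eigenvalues of $M$ and bounds on the others. This replaces $\mathcal M$ by a subset. The proofs of Theorem 3(b) and Theorem 4 are unchanged whenever that subset contains a nearest point of $\mathcal M$ to $A_*$.

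## 7. Discussion and Conclusion

### 7.1 Discussion

These are worst-case results. The hard inputs come from non-bipartite models, which is the situation in which the penalty has to change the unconstrained estimate. They do not contradict the favourable experiments of Kumar et al. Theorem 4 concerns one natural initialization and the exact population covariance. None of our theorems concerns the Laplacian penalty used for $k$-component graphs.

For $\varepsilon<p^{-1/100}$ our extremal graphs are weighted, as the learning problem allows. We have not determined the least asymmetry of unweighted graphs in that range.

### 7.2 Conclusion

Symmetry of the adjacency spectrum characterizes bipartite graphs, but certifying a fixed defect below $1/2$ requires precision $p^{-\Theta(\log p)}$. Certifying defect $1/p$ requires precision $p^{-\Theta(p)}$. The worst-case penalty parameter has the reciprocal order in both cases. A polynomial guarantee therefore needs more than a Lipschitz penalty on the adjacency eigenvalues.

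## 8. Appendix

### 8.1 Proof of Lemma 2

Delete the edges of weight less than $\sqrt\varepsilon/p^2$. This removes at most $\varepsilon/p^2$ from the squared Frobenius norm. Put $a=(1-2\varepsilon)^{1/4}=e^{-L/4}$. Since $1-2\varepsilon\ge1/p$, the remaining graph $G$ satisfies

$$\operatorname{def}(G)\ge\varepsilon(1-p^{-2})\ge\frac{\varepsilon}{1+a^2}=\frac{1-a^2}2 .\tag{10}$$

Let $g\le p$ be its odd girth, and put $r=\lfloor(g-2)/8\rfloor$, so that $8r+1<g\le8r+9$. By (2), we may assume $r\ge1$. We construct a random colouring of $G$.

Colour the bipartite components properly. In the other components, choose a maximal set $Z$ of *centres* with pairwise distances greater than $2r$, where the distance $d$ counts edges. Each vertex of these components is within distance $2r$ of a centre. The balls of radius $r$ about the centres are disjoint, and each has more than $r$ vertices. So $|Z|\le p/r$.

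Give the centres independent exponential variables $X_z$ with $\Pr(X_z>s)=a^{s/2}$ for $s\ge0$. Assign each vertex $v$ to the centre $c(v)$ that maximizes $X_z-d(v,z)$.

For every real $s$ we have $\Pr(X_z>s+2)\ge a\Pr(X_z>s)$. Condition on the other variables and sum over $z$. This shows that, with probability at least $a$, the maximum at $v$ exceeds every other value by more than $2$. In that case all neighbours of $v$ have the same centre as $v$.

Let $\mathcal E$ be the event that all $X_z\le2r$. Its failure probability $\beta$ is at most $(p/r)a^r$. On $\mathcal E$ we have $d(v,c(v))\le4r$, since the maximum at $v$ is at least $-2r$. Adjacent vertices with the same centre must then have distances from it that differ by exactly one. Otherwise there would be an odd closed walk of length at most $8r+1<g$.

Colour $v$ by the parity of $d(v,c(v))$ plus an independent fair bit attached to $c(v)$. Conditional on $\mathcal E$, each edge is monochromatic with probability at most

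$$\frac{1-a}{2(1-\beta)} .$$

If $\beta\le a/2$, this is less than $(1-a^2)/2$, because $(1-a/2)(1+a)>1$. That contradicts (10). Hence $(p/r)a^r>a/2$, which means

$$(r-1)L/4<\log(2p/r).$$

If $r\ge1/\varepsilon$, then $r\ge2$ and this gives $r\le8\log(2p\varepsilon)/L$. If $r<1/\varepsilon$, then either $\varepsilon>1/4$ and $r<4$, or $L\le4\varepsilon$ and $r<4/L$. In every case

$$g\le C\Big(1+\frac{\log(2+p\varepsilon)}L\Big).$$

Together with $g\le p$ and (2), this proves $g\le C\bar g$. $\blacksquare$

### 8.2 Proof of Lemma 4

Let $d=\lceil64/b^2\rceil$ and $n=4(2d)^k$. Since $2d\le b^{-10}$, we have $n\le b^{-12k}$. Form a multigraph from $dn$ independent uniform ordered pairs in $\{1,\dots,n\}^2$.

For a fixed colouring $s\in\{\pm1\}^n$, the product $s_us_v$ on a random pair has nonnegative mean. By Hoeffding's inequality, the sum of these products is below $-bdn/4$ with probability at most $e^{-b^2dn/32}\le e^{-2n}$. The probability that this happens for some colouring is less than $1/2$.

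The expected number of cycles of length $j$, counting loops and parallel pairs, is at most $n^j(dn)^j(2/n^2)^j=(2d)^j$. The sum over $j\le k$ is at most $n/2$. So with probability at least $1/2$ there are at most $n$ such cycles.

Fix an outcome with both properties, and delete one edge from each cycle of length at most $k$. The resulting simple graph has girth greater than $k$ and $m\ge(d-1)n$ edges. For every colouring,

$$\sum_{uv}s_us_v\ge-bdn/4-n\ge-b(d-1)n\ge-bm .$$

Its defect is therefore at least $(1-b)/2$. The defect of a graph is a weighted average of the defects of its components that have edges. So one of these components has all the required properties. $\blacksquare$
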